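# A Sharp Width Threshold for Second-Order Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche's differential approach answers probabilistic queries from the partial derivatives of a network polynomial. For $n$ variables and width $w$, it obtains all second derivatives with $O(n^2\exp(w))$ operations. We show that the exponential factor need not be paid for each answer. All second derivatives with respect to $O(n)$ indicators and parameters can be computed with $n^2w^{O(1)}+n\exp(O(w))$ operations, and the analogous bound holds for every fixed order. For binary networks with $w=\lfloor\rho\log_2 n\rfloor$, we prove that all pairwise marginals can be computed with $n^{2+o(1)}$ operations in the worst case if and only if $\rho\le 1/2$. For shallow jointrees we determine the exact exponent for every $\rho$. We also prove that the earlier bound is optimal for circuits that only add and multiply nonnegative quantities.

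## 1 Introduction

Take a network with a root $H$, where $Pr(h)=.3$, and four children whose probabilities of being true are as follows.

| | $A_1$ | $A_2$ | $B_1$ | $B_2$ |
|---|---|---|---|---|
| given $h$ | .1 | .5 | .4 | .9 |
| given $\bar h$ | .8 | .2 | .6 | .1 |

Each probability $Pr(a_i,b_j)$ is a second derivative of the network polynomial, and each is a sum over the values of $H$. The four sums form one matrix product:

$$
\begin{pmatrix}.03&.56\\ .15&.14\end{pmatrix}
\begin{pmatrix}.4&.9\\ .6&.1\end{pmatrix}
=\begin{pmatrix}.348&.083\\ .144&.149\end{pmatrix}.
$$

When there are many children, such a product can be computed far faster than one sum at a time. We will see that the derivatives of any network can be organized into products of this kind, and that their cost cannot be avoided.

Darwiche [6] showed that a network with $n$ variables and an elimination order of width $w$ compiles into a circuit of size $O(nr)$, where $r=\exp(w)$ is the largest table size. All first derivatives then cost $O(nr)$, and all second derivatives with respect to $O(n)$ variables of the polynomial cost $O(n^2r)$. The first bound is optimal in the worst case, since a network can have $\Omega(nr)$ free parameters. We know of no earlier improvement to the second bound for general networks. Repeating the differentiation gives $O(n^kr)$ for order $k$.

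Our results, for a fixed order $k\ge2$ and bounded domains, are these:

1. All derivatives of order $k$ cost $n^kw^{O(1)}+n\exp(O(w))$ operations.
2. All second derivatives cost $(n^2+nr^2)\,n^{o(1)}$ operations. This is nearly linear in their number when $r\le\sqrt n$, and the threshold $\sqrt n$ is sharp for unrestricted arithmetic circuits.
3. For $k\ge3$, the bound $n^kr$ improves by a power of $n$ whenever $r=n^\rho$ with $\rho>0$. The cost is $n^{k+o(1)}$ up to a threshold $\rho_k\ge2(k-2)/9$.
4. Monotone circuits need $\Omega(n^kr)$ operations in the worst case, so subtraction is essential to these gains.

The following table gives the exponent of $n$ when $r=n^\rho$.

| Order and range | By [6] | This paper | Lower bound |
|---|---|---|---|
| $k=2$, $\rho\le 1/2$ | $2+\rho$ | $2$ | $2$ |
| $k=2$, $1/2<\rho<1$ | $2+\rho$ | $1+2\rho$ | $1+\rho+\frac1{4\rho}$ |
| $k=2$, $\rho>1/2$, jointree diameter $n^{o(1)}$ | $2+\rho$ | $1+\rho+\frac1{4\rho}$ | $1+\rho+\frac1{4\rho}$ |
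| $k\ge3$, $\rho\le\rho_k$ | $k+\rho$ | $k$ | $k$ |

Section 2 reviews network polynomials and the facts about matrix multiplication that we use. Section 3 differentiates jointree messages. Sections 4 and 5 give the algorithms, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2 Network Polynomials and Their Derivatives

We follow the notation of [6]. Each network variable $X$, with parents $\mathbf U$, contributes two *tables*. One holds its parameters $\theta_{x\mathbf u}$ and the other holds its evidence indicators $\lambda_x$. The network polynomial is the sum, over all instantiations, of the product of these $2n$ tables:

$$
\mathcal F=\sum_{\mathbf x}\ \prod_{x\mathbf u\sim\mathbf x}\theta_{x\mathbf u}\lambda_x .
$$

Evidence $\mathbf e$ sets $\lambda_x$ to 1 if $x$ is consistent with $\mathbf e$, and to 0 otherwise. For distinct variables $X_1,\dots,X_k$, differentiation selects the terms that contain $x_1,\dots,x_k$ and removes their indicators. Hence

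$$
\frac{\partial^k\mathcal F(\mathbf e)}{\partial\lambda_{x_1}\cdots\partial\lambda_{x_k}}=Pr(x_1,\dots,x_k,\ \mathbf e-X_1\cdots X_k),
$$

where $\mathbf e-X_1\cdots X_k$ is the evidence on the remaining variables. The cases $k=1,2$ appear in [6].

**Definition 1.** *The* targets *are a chosen set of $m$ indicators and parameters, and we put $N=n+m$. A set $Z$ of targets is* proper *if its members come from different tables. We write $\partial_Z$ for the derivative taken once with respect to each member of $Z$.*

Since $\mathcal F$ is linear in each table, differentiating twice within one table gives zero. So only proper sets matter. With bounded domains, $N=O(n)$ when the targets are the indicators. If families also have bounded size, $N=O(n)$ even when every parameter is a target. Our comparisons with [6] assume $N=O(n)$.

We count arithmetic operations on real numbers. Our algorithms are division-free circuits that do not depend on the evidence or on the parameter values. They can therefore be compiled once, and zero parameters need no special treatment.

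Let $\mathrm{MM}(p,s,p')$ be the number of operations needed to multiply a $p\times s$ matrix by an $s\times p'$ matrix. Let $\omega(a,b,c)$ be the exponent of $\mathrm{MM}(N^a,N^b,N^c)$, which is also the exponent of the bilinear rank of this product. We use three results from the literature.

- **(M1)** $\mathrm{MM}(s^6,s,s^6)\le s^{12}(\log s)^{O(1)}$. This is due to Coppersmith [5]; see [20] for the operation count.
- **(M2)** If $b\le ac/(a+c)$, then $\omega(a,b,c)=a+c$. If $\rho\ge1/2$, then $\omega(1,\rho,1)\le1+\rho+1/(4\rho)$. This is due to Uznański [18], who extended OpenAI's bound $\omega(1,1,1)\le9/4$ [12]; see also [2].
- **(M3)** If $\rho\ge1/2$, then $\omega(1,\rho,1)\ge1+\rho+1/(4\rho)$. This is due to Vassilevska Williams [19, Corollary 2], who built on OpenAI's lower bound for square matrices [13].

Results (M2) and (M3) come from 2026 preprints. We use them only to put numerical values on exponents. Theorems 1–5 do not depend on them.

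## 3 Differentiating Jointree Messages

We work with binary jointrees [17], in the form that corresponds to dtrees [7].

**Definition 2.** *A* jointree *is a tree whose leaves are the $2n$ tables and whose internal nodes have degree three. The* separator *$\mathbf S_{uv}$ of an edge $uv$ consists of the network variables mentioned on both sides of the edge. The* cluster *$\mathbf C_u$ of an internal node is the union of its three separators. The cluster of a leaf consists of the variables of its table. We let $r\ge2$ bound the number of instantiations of every cluster, and we let $D$ be the diameter of the tree.*

An elimination order has width $w$ if every product formed by variable elimination mentions at most $w+1$ variables. The next lemma is standard.

**Lemma 1 (Jointrees).** *An elimination order of width $w$ yields a jointree whose clusters have at most $w+1$ variables. Thus $r\le d^{w+1}$ if each variable has at most $d$ values.*

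The *message* $M_{uv}$ is obtained by multiplying the tables on $u$'s side of the edge $uv$ and summing out their variables other than $\mathbf S_{uv}$. It is a vector of at most $r$ polynomials.

**Lemma 2 (Derivatives of Messages).** *Let $Z$ be a proper set, possibly empty.*

*(a) If the edge $uv$ divides $Z$ into $Z_u$ and $Z_v$, then*

$$
\partial_Z\mathcal F=\langle\partial_{Z_u}M_{uv},\ \partial_{Z_v}M_{vu}\rangle .
$$

*(b) Let $u$ have neighbors $u_1,u_2,v$. If $Z=Z_1\cup Z_2$, with $Z_i$ on $u_i$'s side of $u_iu$, then*

$$
\partial_ZM_{uv}=\sum_{\mathbf C_u\setminus\mathbf S_{uv}}(\partial_{Z_1}M_{u_1u})(\partial_{Z_2}M_{u_2u}).
$$

*One application of (b) costs $O(r)$ operations. So does computing $\partial_ZM_{uv}$ when $u$ is a leaf.*

Park and Darwiche [14] established the connection between jointree propagation and differentiation. What matters here is that the first vector in (a) does not depend on $Z_v$, and the second does not depend on $Z_u$. Each vector can therefore serve in many inner products.

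## 4 Computing Second Derivatives

A *piece* is a connected set of jointree nodes. The algorithm SECOND_PD has three steps.

1. Evaluate all messages.
2. Starting with the whole tree, split each piece at an edge that divides its nodes as evenly as possible. Continue until only single nodes remain.
3. For each piece, split at an edge $uv$ into $P_u$ and $P_v$:
   - (a) form a row $\partial_zM_{uv}$ for each target $z$ in $P_u$;
   - (b) form a column $\partial_{z'}M_{vu}$ for each target $z'$ in $P_v$;
   - (c) multiply the rows by the columns.

There are two ways to form the rows. We can carry each target along its path to the edge. Alternatively, we can differentiate each entry of $M_{uv}$ in a single backward pass through $P_u$, which handles all targets together. The second way removes the dependence on path length.

**Theorem 1 (Second Derivatives).** *All second derivatives of $\mathcal F$ with respect to the targets can be computed with*

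$$
O\Big(\big(Nr\min\{r,D\}+\mathrm{MM}(N,r,N)\big)\log N\Big)
$$

*operations.*

**Corollary 1.** *All second derivatives can be computed with $(N^2+Nr^2)N^{o(1)}$ operations. If $r=O(N^\rho)$ and $D=N^{o(1)}$, they can be computed with $N^{\omega(1,\rho,1)+o(1)}$ operations.*

By [6, Theorems 3–5], each of the following takes a constant number of further operations once the value of $\mathcal F$ and the relevant first and second derivatives are known:

1. a posterior probability for a pair of variables or a pair of families;
2. the sensitivity of a posterior $Pr(y\mid\mathbf e)$ to a parameter;
3. the change in a parameter of a binary variable that reverses the ranking of a binary hypothesis.

For bounded domains and families, all these queries together therefore cost $n^{2+o(1)}$ whenever $r\le\sqrt n$. The bound of [6] is as large as $n^{2.5}$ in this range.

Recursion on separators is an old idea. In inference, hierarchical decompositions support fast updates [1, 8] and individual joint queries [11]. The closest algorithmic precedent is in linear algebra. On a chain, the matrix of second derivatives has off-diagonal blocks of rank at most $r$, and Pernet and Storjohann [16] combine recursive factorizations of such quasiseparable matrices with fast matrix multiplication. SECOND_PD applies this principle to jointrees and obtains the factors directly from the network.

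There are also recent algorithms that evaluate sums of products in time subexponential in the number of bounded-size factors [9]. They help when the width is nearly linear in $n$, whereas our second-order gains concern logarithmic width.

## 5 Computing Higher Derivatives

For $k\ge3$ targets, we look for an edge with a constant fraction of them on each side. Both matrices in the resulting product then have a long outer dimension.

Put $q=\lfloor k/3\rfloor$. Root the jointree by inserting a new node in the middle of an edge. For any other node $v$, let $v'$ be its neighbor in the original jointree in the direction of the root. For internal $v$ and $q+1\le a\le2q$, let $R_{v,a}$ consist of the proper sets of $a$ targets below $v$ that have at most $q$ members below each child of $v$.

The algorithm HIGHER_PD has three steps.

1. For every directed edge $uv$, compute $\partial_ZM_{uv}$ for all proper sets $Z$ on $u$'s side with $|Z|\le k-q-1$.
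2. For every $v$, $a$ and $Z\in R_{v,a}$, form the row $\partial_ZM_{vv'}$.
3. For every $v$ and $a$, multiply these rows by the columns $\partial_{Z'}M_{v'v}$, where $Z'$ ranges over the proper sets of $k-a$ targets not below $v$.

**Theorem 2 (Higher Derivatives).** *For fixed $k\ge3$, all derivatives of order $k$ with respect to the targets can be computed with*

$$
O\Big(N^{k-q}r+N\sum_{a=q+1}^{2q}\mathrm{MM}(N^{a-1},r,N^{k-a})\Big)
$$

*operations.*

**Corollary 2.** *Let $r=O(N^\rho)$ with $\rho>0$, and put*

$$
\rho_k=\frac{q(k-1-q)}{k-1}\ \ge\ \frac{2(k-2)}9 .
$$

*If $\rho\le\rho_k$, all derivatives of order $k\ge3$ cost $N^{k+o(1)}$. For every $\rho$, they cost at most $N^{k+\rho-\frac34\min\{\rho,q\}+o(1)}$.*

For example, all three-variable marginals cost $n^{3+o(1)}$ when $r\le\sqrt n$. All six-variable marginals cost $n^{6+o(1)}$ when $r\le n^{6/5}$.

Running both algorithms with Coppersmith's method gives a bound that has no $N^{o(1)}$ factor.

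**Theorem 3 (Additive Bound).** *For fixed $k\ge2$, all derivatives of order $k$ with respect to the targets can be computed with $(N^k+Nr^{6k})(\log r)^{O(1)}$ operations. For bounded domains and an elimination order of width $w$, this is*

$$
N^kw^{O(1)}+N\exp(O(w)).
$$

The amortized cost of an answer is thus polynomial in the width once the network is large enough.

## 6 Lower Bounds on Differentiation

Let $\mathcal N(n,w)$ be the binary network with $w$ roots and $n-w$ further variables, each of which has all the roots as parents. This enlarges the example of Section 1. The network has an elimination order of width $w$. It also has a jointree with $r=2^{w+1}$ and $D=O(\log n)$.

**Theorem 4 (Unrestricted Circuits).** *Fix $\rho>0$ and let $w=\lfloor\rho\log_2n\rfloor$. Suppose a real arithmetic circuit, possibly with division, computes all pairwise marginals of $\mathcal N(n,w)$ from its parameters, for every strictly positive quantification and with no evidence. Then its size is at least $n^{\omega(1,\rho,1)-o(1)}$.*

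This matches Corollary 1 in the following sense.

**Corollary 3 (Sharp Threshold).** *Fix $\rho>0$. Consider networks with $n$ binary variables and an elimination order of width $\lfloor\rho\log_2n\rfloor$, and take the indicators as targets.*

1. *The worst-case circuit complexity of all second derivatives is $n^{2+o(1)}$ if and only if $\rho\le1/2$.*
2. *For $\rho>1/2$, among networks with a jointree having $r=O(n^\rho)$ and $D=n^{o(1)}$, the worst-case complexity is $n^{1+\rho+1/(4\rho)+o(1)}$, as both an upper and a lower bound.*

Above the threshold, then, second derivatives cost polynomially more than computing the first derivatives and writing down the answers. The reduction in Theorem 4 is elementary, and its numerical strength comes from (M3).

A circuit is *monotone* if it uses only addition, multiplication and nonnegative constants. The compilation and the differentiation passes of [6] are monotone.

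**Theorem 5 (Monotone Circuits).** *Let $k\ge2$. A monotone circuit that computes, as polynomials, all derivatives of order $k$ of the polynomial of $\mathcal N(n,w)$ with respect to its indicators has at least $\lfloor(n-w)/k\rfloor^k\,2^w$ multiplication gates.*

For $w\le n/2$ and $k=2$, this matches the bound of [6] up to a constant factor. The proof adapts the classical arguments for monotone matrix multiplication [10, 15].

## 7 Conclusion

We have replaced the bound $O(n^2\exp(w))$ for second derivatives by one in which the exponential term is only linear in $n$, and we have extended this to every fixed order. For pairwise marginals, cost nearly linear in the output is possible exactly up to tables of size $\sqrt n$.

Several questions remain. For deep jointrees and $\rho>1/2$, the second-order exponent lies between $1+\rho+1/(4\rho)$ and $\min\{1+2\rho,\,2+\rho\}$. In particular, we do not improve on [6] for second derivatives on deep jointrees when $r\ge n$. Our lower bounds use large families, so the threshold could be higher for bounded families. We do not know the exact thresholds for $k\ge3$. Finally, our results concern exact arithmetic and asymptotic cost, and we make no claim about numerical accuracy or practical speed.

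## Appendix: Proofs

**Proof of Lemma 1.** Run variable elimination on the $2n$ tables, multiplying two tables at a time. Multiply the final scalars in the same way. These multiplications form a rooted binary tree. Deleting its root and joining the root's two children gives a jointree.

A variable is summed out only from a product that includes every table mentioning it. So a variable mentioned both inside and outside a subtree is still present when the result of that subtree is next used. The two lower separators at an internal node therefore consist of variables of the product formed there. The third separator is contained in their union. Hence the cluster has at most $w+1$ variables. The same holds at a leaf, whose table is an operand of some product. ∎

**Proof of Lemma 2.** A variable outside a separator is mentioned on only one side of its edge, so it can be summed out on that side. Distributivity gives (a) and (b) for $Z=\emptyset$.

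In each product in these identities, the two factors are polynomials in the entries of disjoint sets of tables. Each differentiation therefore acts on only one factor, which gives the general case.

Formula (b) takes one multiplication and at most one addition for each instantiation of $\mathbf C_u$. At a leaf, $Z$ has at most one member. We sum variables out of the table itself, or out of a table with a single entry equal to 1 and the rest 0. ∎

**Proof of Theorem 1.** The jointree has $O(n)$ nodes, so Step 1 costs $O(nr)$.

*Depth of the recursion.* A piece with $t\ge2$ nodes has a node whose removal leaves components of size at most $t/2$. There are at most three components, so the largest has at least $(t-1)/3$ nodes. Cutting the edge to this component leaves two parts of size at most $(2t+1)/3\le5t/6$. The recursion therefore has depth $O(\log N)$. Pieces at the same depth are disjoint.

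*Correctness.* Two targets in different tables are separated in exactly one split. By Lemma 2(a), their derivative is an entry of the product formed at that split. All other second derivatives are zero.

*Forming the rows.* Fix a split at $uv$. Applying Lemma 2(b) along the path from a target $z$ to $u$ gives $\partial_zM_{uv}$ with $O(Dr)$ operations. The other operand at each node is known from Step 1. This method costs $O(NDr)$ over all pieces at one depth.

For the second method, the recurrence of Lemma 2 with $Z=\emptyset$ computes $M_{uv}$ by a circuit of size $O(|P_u|r)$. Its inputs are the tables in $P_u$ and the messages entering $P_u$ along edges other than $uv$. Since $P_u$ is connected, these entering messages do not depend on any table in $P_u$. We may hold them constant.

Reverse differentiation [3, 6] gives the derivatives of one entry of $M_{uv}$ with respect to all inputs in $O(|P_u|r)$ operations. There are at most $r$ entries, so all rows cost $O(|P_u|r^2)$. This method costs $O(Nr^2)$ over all pieces at one depth. We use the cheaper method, and treat the columns in the same way.

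*Multiplying.* At one depth, each target contributes at most one row or column. Pad these vectors with zeros to length $r$. Put all rows into one matrix and all columns into another. Their product costs at most $\mathrm{MM}(N,r,N)$ and contains every required product as a submatrix. Summing over the depths proves the theorem. ∎

**Proof of Corollary 1.** Split the inner dimension into blocks of length $\lceil\sqrt N\rceil$. By (M2), $\omega(1,1/2,1)=2$, so

$$
\mathrm{MM}(N,r,N)\le(1+r/\sqrt N)\,N^{2+o(1)}.
$$

Since $N^{3/2}r\le N^2+Nr^2$, Theorem 1 gives the first bound. For the second, $NrD\le N^{1+\rho+o(1)}$ and $\omega(1,\rho,1)\ge1+\rho$. ∎

**Proof of Theorem 2.** *Correctness.* Let $Y$ be a proper set of $k$ targets. Choose a lowest node $v$ that has at least $q+1$ members of $Y$ below it. One exists because the root has $k$ members below it. The node $v$ is not a leaf, because $Y$ is proper and $q\ge1$.

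Each child of $v$ has at most $q$ members below it. So the set $Z$ of members below $v$ has size $a$ with $q+1\le a\le2q<k$. In particular, $v$ is not the root, and $Z\in R_{v,a}$. The set $Y\setminus Z$ has $k-a\le k-q-1$ members, so its column is computed in Step 1. By Lemma 2(a), Step 3 produces $\partial_Y\mathcal F$.

*Steps 1 and 2.* Step 1 computes $O(N^{k-q-1})$ vectors on each of $O(N)$ directed edges. Process the edges in the usual message-passing order. By Lemma 2, each vector then costs $O(r)$, for a total of $O(N^{k-q}r)$.

A set in $R_{v,a}$ has more than $q$ members, so it has members below both children of $v$. Thus $v$ is its lowest common ancestor, and the set determines $v$. It follows that

$$
\sum_v|R_{v,a}|\le N^a. \tag{1}
$$

The two parts of such a set have size at most $q\le k-q-1$, so their vectors are available from Step 1. Each row therefore costs $O(r)$. Step 2 costs $O(N^{2q}r)$, which is $O(N^{k-q}r)$ because $3q\le k$.

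*Step 3.* Fix $a$. At each node, divide the rows into blocks of at most $N^{a-1}$ rows. By (1), the total number of blocks is at most

$$
\sum_v\Big(\frac{|R_{v,a}|}{N^{a-1}}+1\Big)=O(N).
$$

Each block is multiplied by at most $N^{k-a}$ columns, at cost $\mathrm{MM}(N^{a-1},r,N^{k-a})$. Summing over $a$ proves the theorem. ∎

**Proof of Corollary 2.** For $q+1\le a\le2q$, put $x=a-1$ and $y=k-a$. Then $x+y=k-1$ and $x,y\ge q$, so $xy/(x+y)\ge\rho_k$. If $\rho\le\rho_k$, then (M2) gives $\omega(x,\rho,y)=k-1$. Also $k-q+\rho\le k$, because $\rho_k\le q$. This proves the first bound.

For general $\rho$, put $t=\min\{\rho,q\}$ and divide each product into square products of side $N^t$. Since $\omega(1,1,1)\le9/4$, we get $\omega(x,\rho,y)\le k-1+\rho-\frac34t$. The other term of Theorem 2 has exponent $k-q+\rho\le k+\rho-\frac34t$.

Finally, $q\ge(k-2)/3$ and $k-1-q\ge2(k-1)/3-1/3$, with $q\le(k-1)/2$. The function $q(k-1-q)$ increases on this range, so

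$$
\rho_k\ge\frac{(k-2)(2k-1)}{9(k-1)}\ge\frac{2(k-2)}9. \qquad∎
$$

**Proof of Theorem 3.** Put $K=r^6$. Dividing both outer dimensions into blocks of size $K$ and applying (M1) gives

$$
\mathrm{MM}(p,r,p')\le(p+K)(p'+K)L,\qquad L=(\log r)^{O(1)}. \tag{2}
$$

For $k=2$, perform the product of each piece separately. Let a piece have $p$ rows and $p'$ columns. There are $O(N)$ pieces. Each pair of targets is separated at most once, so $\sum pp'\le N^2$. Each target occurs at most once per depth, so $\sum(p+p')=O(N\log N)$.

By (2), the products cost $O((N^2+NK\log N+NK^2)L)$. This also covers the $O(Nr^2\log N)$ operations that form the rows and columns. The middle term is absorbed, because

$$
NK\log N\le N^2+K^2\log^2N=O(N^2+NK^2).
$$

For $k\ge3$, (1) and (2) bound the cost of Step 3 for each $a$ by

$$
O\big((N^a+NK)(N^{k-a}+K)L\big).
$$

Here $2\le a\le k-1$. So this cost is $O(N^kL)$ if $K\le N$, and $O(K^kL)$ otherwise. Steps 1 and 2 cost $O(N^{k-1}K)=O(N^k+K^k)$. The statement in terms of $w$ follows from Lemma 1. ∎

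**The structure of $\mathcal N(n,w)$.** Eliminating the children first and then the roots gives width $w$. For the jointree, pair the two tables of each variable, and join the $n$ pairs in a balanced binary tree with its root suppressed. Each cluster contains only roots and at most one child. The diameter is $O(\log n)$.

**Proof of Theorem 4.** Put $p=\lfloor(n-w)/2\rfloor$ and $s=2^w$. Choose distinct children $A_1,\dots,A_p,B_1,\dots,B_p$. Fix the parameters of all other variables at $1/2$.

Let $U$ be a $p\times s$ matrix and $V$ an $s\times p$ matrix, both with entries in $(0,1)$. For each instantiation $\mathbf h$ of the roots, set

$$
\theta_{a_i\mathbf h}=U_{i\mathbf h},\quad \theta_{\bar a_i\mathbf h}=1-U_{i\mathbf h},\quad
\theta_{b_j\mathbf h}=V_{\mathbf hj},\quad \theta_{\bar b_j\mathbf h}=1-V_{\mathbf hj}.
$$

This is a strictly positive quantification, and $Pr(a_i,b_j)=(UV)_{ij}/s$.

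After this substitution, the corresponding outputs of the circuit are rational functions of $U$ and $V$. They agree with the entries of $UV/s$ on an open set, and hence agree with them identically. The substitution and the scaling by $s$ add no nonscalar operations.

Over an infinite field, the rank of a bilinear map is at most twice the number of nonscalar multiplications and divisions in any circuit that computes it. This is Strassen's theorem; see [4, Chapter 14]. So the circuit has size at least half the rank of the $p\times s\times p$ matrix product. Since $p=\Theta(n)$ and $s=\Theta(n^\rho)$, that rank is at least $n^{\omega(1,\rho,1)-o(1)}$. ∎

**Proof of Corollary 3.** Here $N=3n$, and Lemma 1 gives $r=O(n^\rho)$. The upper bounds follow from Corollary 1 and (M2).

With no evidence, the second derivatives with respect to indicators of distinct variables are the pairwise marginals. So Theorem 4 applies, and its network has diameter $O(\log n)$. For $\rho\le1/2$ it gives exponent 2. For $\rho>1/2$, by (M3), it gives exponent

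$$
1+\rho+\frac1{4\rho}=2+\frac{(2\rho-1)^2}{4\rho}>2. \qquad∎
$$

**Proof of Theorem 5.** Put $p=\lfloor(n-w)/k\rfloor$. Choose $k$ disjoint groups of children $A^j_1,\dots,A^j_p$, for $j=1,\dots,k$. Set all indicators and parameters of the roots to 1. For every child $A$, set $\lambda_a=0$, $\lambda_{\bar a}=1$ and $\theta_{\bar a\mathbf h}=1$. These substitutions keep the circuit monotone.

An undifferentiated child now contributes the factor $\lambda_a\theta_{a\mathbf h}+\lambda_{\bar a}\theta_{\bar a\mathbf h}=1$. The derivative with respect to $\lambda_{a^1_{i_1}},\dots,\lambda_{a^k_{i_k}}$ therefore becomes

$$
G_{i_1\dots i_k}=\sum_{\mathbf h}\prod_{j=1}^k\theta_{a^j_{i_j}\mathbf h}.
$$

Keep only these outputs. Simplify away all gates that compute zero, and delete all gates with no path to an output. The outputs contain $p^k2^w$ distinct monomials of degree $k$. Each monomial lies in exactly one output, and two monomials of the same output share no variable.

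Fix one such monomial $\mu$, and let $g$ be the first gate, in topological order, whose polynomial contains it. Then $g$ is a product $g_1g_2$. Moreover, $\mu=\mu_1\mu_2$ with $\mu_i$ a nonconstant monomial of $g_i$, since otherwise an earlier gate would contain $\mu$.

Follow a path from $g$ to an output $G$. There is no cancellation, so there is a monomial $\nu$ whose product with every monomial of $g$ occurs in $G$. Comparing degrees for $\nu\mu$ gives $\nu=1$. Thus all monomials of $g$, including $\mu$, occur in $G$.

If $\mu_1'$ is any monomial of $g_1$, then $\mu_1'\mu_2$ occurs in $G$ and shares a variable with $\mu$. It must equal $\mu$, so $\mu_1'=\mu_1$. The same argument applies to $g_2$. Hence $g$ computes a scalar multiple of $\mu$. Each of the $p^k2^w$ monomials therefore has its own multiplication gate. ∎
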